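# Chance-Constrained Multi-Area Reserve Sizing with Independent Imbalances: A Bicriteria Approximation Scheme for Bounded Treewidth and a Sharp Threshold for General Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The exact method of Cho and Papavasiliou for chance-constrained multi-area reserve sizing uses a formulation that can be exponential in the number of zones, even on a radial network. We study how well the problem can be solved when the zones are many and the distributions are arbitrary. Suppose that the transportation network has bounded treewidth, that reserve prices differ by a bounded factor, and that the data of different zones and lines are independent. For every fixed $\gamma>0$, we give a randomized quasi-polynomial algorithm that exceeds the optimal cost and the permitted failure probability $\epsilon$ by factors of at most $1+\gamma$. It uses polynomially many samples and respects line limits exactly. Local dependence and a bounded number of system-wide regimes are also allowed. On general networks, a known rounding method attains cost factor $a$ and failure factor $b$ whenever $1/a+1/b<1$. We prove that attaining any pair $a,b\ge1$ with $1/a+1/b>1$ is NP-hard for all sufficiently small fixed $\epsilon$, even with equal prices and independent two-valued imbalances.**

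***Index Terms*—Multi-area reserve sizing, chance constraints, approximation schemes, treewidth, hardness of approximation**

## I. Introduction

European system operators must hold enough reserve to cover imbalances with a prescribed probability [1]. When zones share reserve, congestion determines which zones can help each other. The amount and the location of reserve must therefore be chosen together, which leads to a two-stage chance-constrained program [2].

Cho and Papavasiliou [3] solve the sampled version of this program exactly. They project out the flows, obtain one inequality for each connected set of zones, and strengthen the result with the extended formulation of [4]. Their method needs no parametric model of the imbalances, and it is fast on a ten-zone Nordic system. However, a star with $n$ zones already has more than $2^{n-1}$ connected sets, and a mixed-integer program must still be solved. This leaves open whether near-optimal reserves can be computed for many zones without restricting the shape of the distributions.

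Three lines of work give partial answers. For log-concave distributions the problem is convex [5], but this excludes discrete events such as unit outages. For arbitrary distributions, Swamy [7] and Xie and Ahmed [8] scale the solution of a convex relaxation. This gives, for example, twice the optimal cost at twice the permitted risk, and one factor diverges as the other approaches one. A single-criterion inapproximability result also appears in [8]. Finally, approximation schemes exist for a single inequality in independent random variables, notably for stochastic knapsack [9], [10] and distributed storage [11]. Network feasibility, whose probability is studied in [6], involves exponentially many overlapping inequalities instead.

Our first result brings both factors down to $1+\gamma$ in quasi-polynomial time, for arbitrary marginal distributions (Theorem 4.2). It requires bounded treewidth, a bounded ratio of prices, and local sources of uncertainty that are independent given one of a bounded number of regimes. On planar networks with independent zone and line data, it yields an additive guarantee (Corollary 4.3). Our second result shows that, on general networks and for small $\epsilon$, the trade-off of [7], [8] is optimal unless P = NP, even for independent imbalances (Corollary 5.2). We are not aware of an earlier scheme for this problem with arbitrary marginals, or of an earlier lower bound that matches this trade-off.

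The difficulty in the first result is that errors accumulate. If $n$ well-connected zones have centered imbalances of unit size, the optimal reserve can be of order $\sqrt n$. A small bias in each zone then exceeds the whole optimum. We show that a subnetwork can be summarized by polylogarithmically many weighted scenarios, with an error controlled by the reserve that it holds and the risk that it affects. Errors of this kind can be summed over the network.

Several tools come from earlier work. Divide and conquer over approximate profiles is used for interval constraints in [12]. Our summaries combine a control variate with the sensitivity sampling of Langberg and Schulman [13], and we exchange one subnetwork at a time as in Lindeberg's method. The reduction draws on Feige's covering construction [14] and on the dummy questions of Feige and Kilian [15].

Section II states the model. Section III constructs the summaries, and Section IV presents the scheme. Section V contains the lower bounds, and Section VI concludes. The longer proofs are in the appendices. The running time of the scheme is not practical, and we report no computational results.

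## II. Problem Formulation

### A. Projected Formulation

Consider a network $\mathcal G(Z,E)$ with $n\ge2$ zones. A scenario specifies an imbalance $\delta_z$ for each zone and capacities $T_e^+,T_e^-\ge0$ for the two directions of each line. An upward reserve vector $r\ge0$ *covers* the scenario if all zones can be balanced by activations $p_z\le r_z$ and flows $-T_e^-\le f_e\le T_e^+$.

Write $r(S)=\sum_{z\in S}r_z$ and $[N]=\{1,\dots,N\}$. Let $I(S|E)$ and $O(S|E)$ be the total capacities into and out of $S$. By Gale's theorem [16], or by [3, Corollary 2.2], $r$ covers the scenario if and only if

$$r(S)\ge h(S):=-\delta(S)-I(S|E)\qquad\forall S\subseteq Z.\tag{1}$$

Downward reserve is described by $h(S)=\delta(S)-O(S|E)$. The two directions separate in [3], so we treat one of them.

The *risk* $V(r)$ is the probability that (1) fails. Given prices $1\le c_z\le\kappa$, the problem is

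$$\mathrm{OPT}=\min\{c^\top r:\ r\ge0,\ V(r)\le\epsilon\}.\tag{2}$$

The objective of [3] is the case $\kappa=1$.

*Definition 2.1 (Approximate Solution):* A vector $r\ge0$ is an $(a,b)$-solution if $c^\top r\le a\,\mathrm{OPT}$ and $V(r)\le b\epsilon$.

The risk is always measured with the true line capacities.

### B. Model of Uncertainty

*Definition 2.2 (Local Sources):* A source is a random real-valued function $\varphi_j$ on the subsets of a fixed nonempty *scope* $K_j\subseteq Z$, with $\varphi_j(\emptyset)=0$. We assume that

$$h(S)=\sum_j\varphi_j(S\cap K_j),\tag{3}$$

and that the sources are independent conditionally on a random *regime* with $\Omega$ possible values. The *interaction graph* joins two zones if they share a scope. We put $m=n+\sum_j|K_j|$.

*Example 1 (Independent Zones and Lines):* Give each zone $z$ a source with $\varphi(\{z\})=-\delta_z$. Give each line $e=(u,v)$ a source with $\varphi(\{v\})=-T_e^+$, $\varphi(\{u\})=-T_e^-$ and $\varphi(\{u,v\})=0$. If the data of different zones and lines are independent, then $\Omega=1$ and the interaction graph is the network itself.

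A forecast error shared by a few neighboring zones is a further source. A season or a system-wide weather pattern can serve as the regime.

We assume only that the sources can be sampled, both unconditionally and within a chosen regime. Arithmetic and rounding on sampled numbers count as single operations.

*Definition 2.3 (Treewidth):* A tree decomposition of a graph assigns a *bag* of vertices to each node of a tree. Every vertex and every edge lies in some bag, and the bags containing a given vertex form a subtree. The treewidth is the least possible size of the largest bag, minus one.

We denote the treewidth of the interaction graph by $w$. A radial network has treewidth one.

## III. Representative Reserve Vectors

Throughout Sections III and IV, $0<\epsilon,\gamma\le1/2$. Until Section IV.B, the sources are integer-valued, and we are given a positive integer $R$ that bounds the total reserve of interest.

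### A. Pieces and Messages

In time $2^{O(w)}n^{O(1)}$ one can compute a rooted binary tree decomposition of the interaction graph with $D=O(\log n)$ levels and bags of size at most $d=O(w+1)$ [17], [18]. Put $k=2^d$.

For a node $P$, let $C_P$ be the set of zones whose highest bag is that of $P$. The *piece* $Z_P$ is the union of the sets $C_Q$ over the subtree of $P$. We discard nodes with empty pieces, which leaves $M\le nD$ nodes. The *boundary* $\partial P$ consists of the zones outside $Z_P$ that share a scope with a zone in $Z_P$.

Every bag containing a zone of $Z_P$ lies in the subtree of $P$. Hence $\partial P$ is contained in the bag of $P$. For the same reason, we have the following *separation property*: if two distinct nodes are incomparable in the tree, then no scope meets both of their pieces.

*Definition 3.1 (Message):* Let $h_P$ be the part of the sum (3) whose scopes meet $Z_P$. The message of a reserve vector $x\ge0$ on $Z_P$ is the random vector with the at most $k$ coordinates

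$$X^P_\sigma(x)=\max_{S\subseteq Z_P}\{h_P(S\cup\sigma)-x(S)\},\qquad\sigma\subseteq\partial P.\tag{4}$$

We omit $P$ when it is clear. Some inequality (1) with $S\subseteq Z_P$ fails exactly when $X_\emptyset(x)>0$. Moreover,

$$X_\sigma(0)-x(Z_P)\le X_\sigma(x)\le X_\sigma(0).\tag{5}$$

A message is obtained from those of the children by enumerating $S\cap C_P$. It can therefore be evaluated in time $2^{O(w)}m^{O(1)}$ per scenario.

*Example 2 (Message):* In the chain with lines $(1,2)$ and $(2,3)$, the piece $\{3\}$ has boundary $\{2\}$. Its message is

$$X_\emptyset=\max\{0,\,-\delta_3-T^+_{(2,3)}-x_3\},\qquad X_{\{2\}}=\max\{-T^-_{(2,3)},\,-\delta_3-x_3\}.$$

### B. Smoothed Tests

Define the parameters

$$\theta=\frac{\gamma\epsilon}{4M^2},\quad L=\Big\lceil\log_2\frac{2D}{\theta}\Big\rceil,\quad\Lambda=\Big\lceil\frac{\kappa dLD}{\gamma}\Big\rceil,\quad B=2R+2\Lambda n,\quad\eta=\frac{\gamma^2}{14\Lambda D^2}.\tag{6}$$

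For a positive integer $\tau$ and $H\in\mathbb Z\cup\{-\infty\}$, let

$$g_\tau(H)=\begin{cases}0,&H\le0,\\ \min\{1,(1+1/\tau)^{H-L\tau}\},&H\ge1.\end{cases}\tag{7}$$

This is a nondecreasing penalty for a deficit $H$, and it equals one when $H\ge L\tau$. For integers $0\le\rho\le\tau$,

$$g_\tau(H+\rho)-g_\tau(H)\le\frac{2\rho}{\tau}g_\tau(H)+2^{1-L}.\tag{8}$$

For $H\ge1$ this follows from $e^{\rho/\tau}\le1+2\rho/\tau$. For $H\le0$ it follows from $(1+1/\tau)^\tau\ge2$.

A *candidate* at $P$ is a nonnegative integer vector $x$ on $Z_P$ whose total $\rho=x(Z_P)$ is at most $B$.

*Definition 3.2 (Test):* A test $t$ at $P$ consists of a flag $\iota\in\{0,1\}$, scales $\tau_l\in[B]$, and offsets $y_{l\sigma}\in\mathbb Z\cup\{-\infty\}$, for $l\in[D]$ and $\sigma\subseteq\partial P$. For candidates with total $\rho$, put $\psi_l(X)=g_{\tau_l}(\max_\sigma(X_\sigma+y_{l\sigma}))$ and

$$F_t(X)=\big(1-\iota\mathbf 1\{X_\emptyset>0\}\big)\prod_l\big(1-\psi_l(X)\big),\tag{9}$$

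$$W_t(X)=\iota\mathbf 1\{X_\emptyset>0\}+\sum_l\frac{2\rho}{\tau_l}\psi_l(X)+\theta.\tag{10}$$

A test describes a possible state of the rest of the network, with one index $l$ for each ancestor of $P$. The function $F_t$ is a smoothed indicator of success, and $W_t$ sets the tolerated error. An index $l$ is switched off by setting its offsets to $-\infty$.

Draw $N$ scenarios from each regime. Within a given regime, let $X^i(x)$ be the message in scenario $i$. Let $\bar F_t(x)$ and $\bar W_t(x)$ be the sample averages of (9) and (10).

*Definition 3.3 (Representation):* A candidate $x'$ represents a candidate $x$ if $x'(Z_P)=x(Z_P)$ and, in every regime and for every test,

$$|\bar F_t(x)-\bar F_t(x')|\le\eta\,\bar W_t(x).\tag{11}$$

Only finitely many tests need to be checked. Round each $y_{l\sigma}$ down to the set

$$\{-\infty\}\cup\{v-X^i_\sigma(0):\ i\in[N],\ v=0,\dots,(L+1)B\}.$$

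Suppose that this changes $y_{l\sigma}$. Then, for each $i$, the number $X^i_\sigma(0)+y_{l\sigma}$ is either negative both before and after rounding, or at least $(L+1)B$ both before and after. By (5), the value $g_{\tau_l}(X^i_\sigma(x)+y_{l\sigma})$ is unchanged for every candidate $x$. In each regime it thus suffices to check the *rounded tests*, of which there are at most

$$\Gamma=2B^D\big(N(L+2)B+1\big)^{kD}.$$

*Theorem 3.1:* Let $K=k(1+\ln N)$ and $s=\lceil32K^2\eta^{-2}\ln(8\Gamma)\rceil$. For every sample, the candidates at any node can be partitioned into at most

$$(B+1)\big(N^2(B+1)^k+1\big)^{\Omega s}$$

classes, such that any two members of a class represent each other.

The proof is given in Appendix A.

### C. From the Sample to the Distribution

We use the Vapnik–Chervonenkis inequality [19, Theorem 12.5]. Suppose that a family of events cuts out at most $\Pi$ subsets of any $N$ points. Then all its sample frequencies are within $\theta'$ of their probabilities, except with probability at most

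$$8\,\Pi\,e^{-N\theta'^2/32}.\tag{12}$$

Put $\theta'=\theta/(2BD+3)$. Call the sample *accurate* if this precision holds for all events $\{X(x)\le v\}$, over all regimes, nodes, candidates $x$, and vectors $v$ with entries in $\mathbb R\cup\{+\infty\}$. For a fixed regime, node and candidate, $\Pi\le(N+1)^k$. There are at most $\Omega M(B+1)^n$ such triples. Hence the sample is accurate with probability at least $1-p$ for some $N$ that is polynomial in $k$, $n$, $B$, $1/\theta$ and $\log(\Omega/p)$.

*Theorem 3.2:* Suppose that the sample is accurate and that $x'$ represents $x$. In every regime and for every test,

$$\big|\mathbb EF_t(X(x))-\mathbb EF_t(X(x'))\big|\le\eta\Big(\iota\Pr\{X_\emptyset(x)>0\}+\sum_l\frac{2\rho}{\tau_l}\mathbb E\psi_l(X(x))\Big)+2\theta.\tag{13}$$

*Proof.* We can write $1-g_\tau(H)=\Pr\{H\le\Theta\}$ for an auxiliary random integer $\Theta$. Thus $F_t$, each $1-\psi_l$, and $\mathbf 1\{X_\emptyset\le0\}$ are convex combinations of indicators of events $\{X\le v\}$. Their sample averages are within $\theta'$ of their expectations. Substitution in (11) gives (13) with the additive term $2\theta'+\eta(\theta+(1+2BD)\theta')\le2\theta$. Q.E.D.

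## IV. Approximation Scheme

### A. Integer Data

**Algorithm 1** Generation of representative lists

> **Input:** the decomposition, the parameters (6), and the sample
> **Output:** the list of the root
> **for** each node $P$, children before parents, **do**
> 1. Form all candidates at $P$ whose restriction to the piece of each child belongs to the list of that child.
> 2. Start with an empty list, and scan these candidates in order of nondecreasing cost.
> 3. Add a candidate to the list unless a member of the list represents it.
>
> **end for**

Every candidate formed in step 1 is represented by a member of the list whose cost is no greater. Each list contains at most one member of each class of Theorem 3.1.

*Theorem 4.1:* Suppose that the sources are integer-valued and the sample is accurate. For every integer vector $r\ge0$ with $r(Z)\le R$, the list of the root contains a vector $x$ with

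$$c^\top x\le(1+\gamma)c^\top r+\kappa dLDn,\qquad V(x)\le(1+2\gamma)V(r)+\gamma\epsilon.\tag{14}$$

*Proof.* Let $\tau_P=\sum_{z\in Z_P}(\lfloor r_z/\Lambda\rfloor+1)$. Start from $x=r$ and visit the nodes, children before parents. At $P$, perform two operations.

- *Padding:* add $L\tau_P$ to $x_z$ for every $z\in C_P$.
- *Exchange:* replace the restriction of $x$ to $Z_P$ by a member of the list of $P$ that represents it at no greater cost.

Exchanges preserve total reserve, and pieces on the same level are disjoint. Hence the total $\rho_P$ on $Z_P$ after padding satisfies

$$\rho_P\le r(Z_P)+dLD\tau_P\le2\Lambda\tau_P\le B.\tag{15}$$

The padded vector is therefore among the candidates formed in step 1, so the exchange is possible. The final vector belongs to the list of the root.

The total cost of padding is at most $\kappa dLD(r(Z)/\Lambda+n)$, which gives the first inequality of (14). The second follows by averaging Claim 4.1.1 over the regimes. Q.E.D.

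*Claim 4.1.1:* The final vector $x$ satisfies the second inequality of (14) conditionally on each regime.

The claim is proved in Appendix B.

### B. Arbitrary Data

*Theorem 4.2:* Assume the model of Definition 2.2, with interaction graph of treewidth $w$, prices in $[1,\kappa]$, and $0<\epsilon,\gamma\le1/2$. There is an algorithm that returns a $(1+\gamma,1+\gamma)$-solution of (2) with probability at least $0.9$. It draws $(2^w\Omega\kappa m/(\gamma\epsilon))^{O(1)}$ samples and runs in time

$$\exp\Big(\Omega\,2^{O(w)}\big(\kappa\gamma^{-1}\log(\Omega m/\epsilon)\big)^{O(1)}\Big).\tag{16}$$

*Proof.* We first locate the scale of the optimum. Let $Y=\max_Sh(S)\ge0$, which is the message of the root at $x=0$. Every vector covering a scenario has total at least $Y$. Conversely, the constant vector $\nu\mathbf 1$ covers the scenario if $\nu\ge Y$.

Let $\nu^+$ and $\nu^-$ be the smallest numbers $\nu$ for which $\Pr\{Y>\nu\}$ is at most $\epsilon$ and $(1+\gamma)\epsilon$, respectively. Then $\nu^+\le\mathrm{OPT}$ and $\Pr\{\nu^-\le Y\le\nu^+\}\ge\gamma\epsilon$. Draw $N_0=\lceil5/(\gamma\epsilon)\rceil$ values of $Y$. With probability at least $0.99$, one of them lies in $[\nu^-,\nu^+]$.

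We build a pool of vectors. For each drawn value $\nu$, add $\nu\mathbf 1$ to the pool. If $\nu>0$, also set

$$m'=m+dLDn,\qquad u=\frac{\gamma\nu}{\kappa m'},\qquad R=\lceil\kappa^2nm'/\gamma\rceil+m.$$

This is well defined because $L$ does not depend on $R$. Run Algorithm 1 with a fresh sample of the rounded sources $\lceil\varphi_j/u\rceil$. Add $ux$ to the pool for every $x$ in its output. Choose $N$ so that all these samples are accurate with probability at least $0.99$.

Consider a drawn value $\nu\in[\nu^-,\nu^+]$. If $\kappa n\nu\le\mathrm{OPT}$, then $\nu\mathbf 1$ is a $(1,1+\gamma)$-solution. Otherwise $0<\nu\le\mathrm{OPT}<\kappa n\nu$. In that case, take an optimal $r^*$ and define

$$r_z=\lceil r^*_z/u\rceil+|\{j:z\in K_j\}|.$$

Then $r(Z)\le\mathrm{OPT}/u+m\le R$. Whenever $r^*$ covers a scenario, $r$ covers its rounded version. Whenever $x$ covers the rounded version, $ux$ covers the original. By Theorem 4.1, the pool contains a vector with risk at most $(1+3\gamma)\epsilon$ and cost at most

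$$(1+\gamma)(\mathrm{OPT}+u\kappa m')\le(1+\gamma)^2\,\mathrm{OPT}.$$

The pool has at most $N_0((B+1)^n+1)$ members. By Hoeffding's inequality, a fresh sample of polynomial size estimates all their risks within $\gamma\epsilon$, with probability at least $0.99$. Return the cheapest member whose estimate is at most $(1+4\gamma)\epsilon$. It is a $((1+\gamma)^2,1+5\gamma)$-solution. Running the procedure with $\gamma/5$ in place of $\gamma$ gives the stated guarantee.

Finally, $B$ and $N$ are polynomial in $2^w\Omega\kappa m/(\gamma\epsilon)$. Hence $1/\eta$, $\ln\Gamma$ and $s$ are at most $2^{O(w)}(\kappa\gamma^{-1}\log(\Omega m/\epsilon))^{O(1)}$. By Theorem 3.1, the size of each list has the form (16). Each node combines at most two lists with at most $(B+1)^d$ choices on $C_P$, and each comparison uses at most $\Omega\Gamma$ tests. The total time also has the form (16). Q.E.D.

For fixed $w$, $\kappa$, $\Omega$ and $\gamma$, the time is quasi-polynomial in $m/\epsilon$. It does not depend on moments or supports. If the reliability target must be met exactly, one can apply the theorem at level $\epsilon/(1+\gamma)$. The cost is then compared with the optimum at that level.

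### C. Planar Networks

*Corollary 4.3:* In the setting of Example 1, suppose that the network is planar and that $T_e^{+/-}\le\bar T_e$ for known constants $\bar T_e$. For fixed $\kappa$ and $\gamma$, an algorithm that is quasi-polynomial in $m/\epsilon$ finds, with probability at least $0.9$, a vector $r$ with

$$V(r)\le(1+\gamma)\epsilon,\qquad c^\top r\le(1+\gamma)\,\mathrm{OPT}+\gamma\sum_e\bar T_e.$$

*Proof.* We use Baker's layering [20]. Let $\ell=\lceil4\kappa/\gamma\rceil$ and compute breadth-first layers. Deleting the lines between layers $i$ and $i+1$, for all $i$ in one residue class modulo $\ell$, leaves a graph of treewidth $O(\ell)$ [20], [21]. Choose a class whose lines carry at most a fraction $1/\ell$ of $\sum_e\bar T_e$.

Adding reserve $\bar T_e$ at both ends of a deleted line compensates for its loss in (1). The optimum therefore increases by at most $(\gamma/2)\sum_e\bar T_e$. Apply Theorem 4.2 to the reduced network. Restoring the lines cannot increase the risk. Q.E.D.

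## V. Limits of Approximation

The symbols introduced in this section are local to it and to Appendix C.

### A. Rounding the Linear Relaxation

We first recall the method of [7], [8] in our setting. For $N$ equally likely scenarios, consider the linear relaxation

$$\min\Big\{c^\top r:\ r(S)\ge(1-u_i)h^i(S)\ \ \forall i,S,\quad\sum_iu_i\le\epsilon N,\quad r\ge0,\ u\in[0,1]^N\Big\}.\tag{17}$$

The constraints of scenario $i$ say that $r$ covers it after its data are scaled by $1-u_i$. With flow variables, (17) is therefore a linear program of polynomial size.

Let $(r,u)$ be optimal and let $a>1$. The vector $ar$ covers every scenario with $u_i\le1-1/a$. By Markov's inequality, it is an $(a,a/(a-1))$-solution.

General distributions are handled by sampling. The set of covered scenarios depends only on the position of $r$ relative to $N2^n$ hyperplanes in $\mathbb R^n$. Thus (12) applies with $\Pi\le(N2^n)^{O(n)}$, and a sample of size polynomial in $n/\epsilon$ estimates $V$ uniformly within any fixed fraction of $\epsilon$. Solving (17) at a level slightly above $\epsilon$ then gives an $(a,b)$-solution with high probability whenever $1/a+1/b<1$.

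### B. A Sharp Threshold for General Networks

*Theorem 5.1:* Fix $\epsilon\in(0,1)$ and $a,b\ge1$ with $1/a+1/b>1$. It is NP-hard to find $r\ge0$ with

$$c^\top r\le a\,\mathrm{OPT},\qquad V(r)\le1-(1-\epsilon)^b.$$

This holds even if all prices equal one, all lines have the same deterministic capacity in both directions, and the imbalances are independent with at most two values each.

*Proof.* A Label Cover instance consists of a biregular bipartite graph with sides $U,U'$, alphabets $\Sigma,\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. For every $\zeta>0$, there are fixed alphabets for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a fraction $\zeta$ of the edges [22], [23], [14]. By taking disjoint copies, we may assume that $|U|$ is large.

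Put $\lambda=-\ln(1-\epsilon)$. Choose rational numbers $\beta$ and $\mu$ with

$$1-1/b<\beta<1/a,\qquad b\lambda<\mu<\lambda/(1-\beta).\tag{18}$$

The constants $\zeta>0$ and $t\ge2$ are chosen in Claim 5.1.2.

Call each tuple $q\in U^t$ a *cluster*, and let $Q=|U|^t$. The cluster $q$ has one *supply zone* $(q,\ell)$ for each $\ell\in\Sigma^t$. A random *query* is generated as follows.

1. Choose $v\in U'$ uniformly. Choose $y\subseteq\Sigma'$ by including each label independently with probability $\beta$.
2. Independently for each $j\in[t]$, choose a uniform edge $e_j=(u_j,v)$ at $v$ and a uniform position $i_j\in[t]$. Form a cluster $q_j$ with $u_j$ in position $i_j$ and independent uniform entries elsewhere. Write $\pi_j(\ell)=\pi_{e_j}(\ell_{i_j})$.

By biregularity, each $q_j$ is uniform on $U^t$. The probabilities of the queries have a common denominator of polynomial magnitude. We can therefore list polynomially many queries, say $J\ge Q^2$ with repetitions, so that a uniform member of the list has this distribution.

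Each listed query receives its own *demand zone* and $t$ *relay zones*. Each relay has a one-way line of capacity one to the demand zone. The supply zone $(q_j,\ell)$ has a one-way line of capacity one to relay $j$ whenever $\pi_j(\ell)\in y$.

Each listed query is *active* independently with probability $\mu/J$. The demand zone of an active query has imbalance $-t$. All other imbalances are zero.

By Claims 5.1.1 and 5.1.2, a vector as in the theorem costs at most $aQ$ in the satisfiable case and more than $aQ$ in the other case. Its cost thus decides the instance.

To obtain symmetric lines, give each line capacity $1/2$ in both directions. Add $1/2$ to the imbalance at its head and subtract $1/2$ at its tail. The function $h$ does not change. Q.E.D.

*Claim 5.1.1:* If the instance is satisfiable and $|U|$ is large enough, then $\mathrm{OPT}\le Q$.

*Claim 5.1.2:* There are constants $t$ and $\zeta$, depending only on $a,b,\epsilon$, with the following property. If no labeling satisfies more than a fraction $\zeta$ of the edges and $|U|$ is large enough, then every $r\ge0$ with $r(Z)\le aQ$ has $V(r)>1-(1-\epsilon)^b$.

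Both claims are proved in Appendix C. The instances need no downward reserve, so the theorem also applies to the two-directional objective of [3].

*Corollary 5.2:* Fix $a,b\ge1$. If $1/a+1/b<1$, an $(a,b)$-solution can be found on every network in randomized time polynomial in the network size and $1/\epsilon$. If $1/a+1/b>1$, finding one is NP-hard for every sufficiently small fixed $\epsilon$, even for the instances of Theorem 5.1.

*Proof.* The first statement was shown in Section V.A. For the second, choose $b'>b$ with $1/a+1/b'>1$. For small $\epsilon$ we have $b\epsilon\le1-(1-\epsilon)^{b'}$, and Theorem 5.1 applies. Q.E.D.

*Example 3 (A Reliability Target of 99%):* Rounding attains twice the optimal cost with any fixed risk above $2\%$. Attaining $1.99$ times the optimal cost with risk $1.99\%$ is NP-hard. If the risk must stay at $1\%$, every constant cost factor is NP-hard.

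### C. Unrestricted Dependence

*Theorem 5.3:* For every fixed rational $\epsilon\in(0,1/2]$, there is a $\gamma>0$ such that finding a $(1+\gamma,1+\gamma)$-solution is NP-hard for explicitly listed scenarios. This holds with unit prices on a network of disjoint lines.

*Proof.* There are rational constants $0<s_0<s_1\le1$ for which it is NP-hard to distinguish cubic graphs whose maximum cut contains at least a fraction $s_1$ of the edges from those where it contains at most a fraction $s_0$ [24]. Take such a graph with $n_0$ vertices.

For each vertex $i$, create zones $i^0,i^1$ joined by a line of capacity one in both directions. In the base scenario, every pair has imbalances $(-1,0)$. For each of the $3n_0$ ordered edges $(i,j)$, create a scenario that changes pair $i$ to $(-2,1)$ and pair $j$ to $(1,-2)$. These scenarios share the probability $\mu=\epsilon/(1-s_1/2)$ equally, and the base scenario has the rest.

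Every scenario requires total reserve at least one in every pair. The only further requirements of scenario $(i,j)$ are $r_{i^0}\ge1$ and $r_{j^1}\ge1$. A cut containing a fraction $s_1$ of the edges therefore gives a vector of cost $n_0$ and risk at most $\epsilon$.

Conversely, suppose that $V(r)<1$ and $r(Z)\le(1+\gamma)n_0$. At most $\gamma n_0$ pairs have reserve at least one in both zones. A covered ordered edge that avoids these pairs leaves the set $\{i:r_{i^0}\ge1\}$. If every cut contains at most a fraction $s_0$ of the edges, it follows that $V(r)\ge\mu(1-s_0/2-2\gamma)$. This exceeds $(1+\gamma)\epsilon$ for small $\gamma$. Q.E.D.

Thus neither the restriction on treewidth nor the restriction on dependence can simply be dropped from the scheme, unless NP has randomized quasi-polynomial algorithms.

## VI. Conclusion

With independent local sources and a bounded ratio of prices, reserve sizing on networks of bounded treewidth has a bicriteria quasi-polynomial approximation scheme for arbitrary marginal distributions. On general networks and for small $\epsilon$, independence does not allow any polynomial method to cross the trade-off of linear programming rounding, unless P = NP.

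We do not know whether the scheme can be made polynomial, or whether the bound on prices can be removed. A purely multiplicative guarantee for planar networks and an extension to DC power flow also remain open.

## Appendix A: Proof of Theorem 3.1

Fix a regime and a candidate $x$ with total $\rho$. For each $\sigma$, sort the scenarios by nonincreasing $X^i_\sigma(x)$, breaking ties arbitrarily. Let $a_i\in[N]$ be the smallest position of scenario $i$ in these at most $k$ orders. Then

$$\sum_i\frac1{a_i}\le k\sum_{v=1}^N\frac1v\le K.\tag{A.1}$$

*Lemma A.1:* For every test $t$ and scenario $i$, we have $a_iW_t(X^i(x))\le N\bar W_t(x)$.

*Proof.* Each summand of (10) is a maximum of nonnegative nondecreasing functions of single coordinates $X_\sigma$. Fix a summand, and a coordinate $\sigma$ that attains this maximum in scenario $i$. In at least $a_i$ scenarios, coordinate $\sigma$ is at least $X^i_\sigma(x)$. In each of them, the summand is at least as large as in scenario $i$. Adding over the summands proves the lemma. Q.E.D.

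We now subtract a control variate that depends on $x$ only through $\rho$:

$$\Delta_t(i)=F_t(X^i(x))-\prod_{l:\,\tau_l\ge\rho}\big(1-\psi_l(X^i(0))\big).\tag{A.2}$$

*Lemma A.2:* We have $|\Delta_t(i)|\le W_t(X^i(x))$.

*Proof.* Two products of numbers in $[0,1]$ differ by at most the sum of the absolute differences of their factors. We treat missing factors as ones. The flag contributes $\iota\mathbf 1\{X^i_\emptyset(x)>0\}$. An index with $\tau_l<\rho$ contributes $\psi_l(X^i(x))$, whose coefficient in (10) exceeds one. By (5) and (8), an index with $\tau_l\ge\rho$ contributes at most $(2\rho/\tau_l)\psi_l(X^i(x))+2^{1-L}$. Finally, $D2^{1-L}\le\theta$. Q.E.D.

*Proof of Theorem 3.1.* Make $s$ independent draws. Each selects scenario $i$ with probability $1/(Ka_i)$ and is blank with the remaining probability. This is possible by (A.1).

Estimate the average of a function $\phi$ on $[N]$ by the mean of $Ka_i\phi(i)/N$ over the draws, counting blanks as zero. This estimate is unbiased.

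Take $\phi(i)=\Delta_t(i)$ or $\phi(i)=W_t(X^i(x))$. By the two lemmas, each term of the estimate has absolute value at most $K\bar W_t(x)$. By Hoeffding's inequality, the error exceeds $(\eta/4)\bar W_t(x)$ with probability at most

$$2\exp\big(-s\eta^2/(32K^2)\big)\le1/(4\Gamma).$$

The rounded tests give at most $2\Gamma$ such functions. Hence some sequence of draws meets the error bound for all of them. Fix such a sequence in each regime.

The *key* of $x$ records $\rho$ and, for each regime and draw, either a blank or the triple

$$\big(i,\ a_i,\ X^i(0)-X^i(x)\big).$$

By (5), the last entry is an integer vector with coordinates between $0$ and $B$. The number of keys is therefore at most the bound in the theorem.

The messages $X^i(0)$ are common to all candidates, so the key determines all the estimates. Suppose that $x$ and $x'$ have the same key. Their common estimate of $W_t$ gives

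$$(1-\eta/4)\bar W_t(x')\le(1+\eta/4)\bar W_t(x),$$

so $\bar W_t(x')\le3\bar W_t(x)$. They also have the same control variate and the same estimate of $\Delta_t$. Consequently,

$$|\bar F_t(x)-\bar F_t(x')|\le\frac\eta4\big(\bar W_t(x)+\bar W_t(x')\big)\le\eta\bar W_t(x).$$

This proves (11) for the rounded tests, and hence for all tests. The roles of $x$ and $x'$ are symmetric. Q.E.D.

## Appendix B: Proof of Claim 4.1.1

Fix the sample, so that all vectors in the proof of Theorem 4.1 are deterministic. All probabilities below refer to a fresh scenario from one fixed regime.

If $V(r)>1-\gamma$, then $(1+2\gamma)V(r)\ge1$ and the claim is trivial. We therefore assume $V(r)\le1-\gamma$.

For a node $A$, define

$$H_A(x)=\max\{h(S)-x(S):\ S\subseteq Z_A,\ S\cap C_A\ne\emptyset\},$$

where an empty maximum is $-\infty$. Write $G_A=g_{\tau_A}(H_A(x))$ for the current vector $x$. Put $q_A=\Pr\{H_A(r)>0\}+2\theta M$ and $q=\sum_Aq_A$.

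*Lemma B.1:* We have $q\le DV(r)/\gamma+2\theta M^2$.

*Proof.* By the separation property, the events $\{H_A(r)>0\}$ on one level are independent. None of them occurs when $r$ covers the scenario. Their probabilities thus sum to at most

$$-\ln(1-V(r))\le\frac{V(r)}{1-V(r)}\le\frac{V(r)}\gamma.$$

Add over the $D$ levels. Q.E.D.

We next express an exchange at $P$ in terms of tests. Condition on all sources whose scopes miss $Z_P$. This does not change the distribution of any message at $P$. For each proper ancestor $A$ of $P$,

$$H_A(x)=\max_{\sigma\subseteq\partial P}\big(X^P_\sigma(x)+y_{A\sigma}\big).\tag{B.1}$$

Here $y_{A\sigma}$ is the maximum of $(h-h_P)(S)-x(S)$ over the sets $S\subseteq Z_A\setminus Z_P$ that meet $C_A$ and satisfy $S\cap\partial P=\sigma$.

These offsets are fixed by the conditioning and are unaffected by the exchange. Also, $\tau_A\in[B]$ by (15). Any set of proper ancestors, together with a flag, therefore defines a test. We can apply (13) to this test and then average over the conditioning.

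Since pieces on one level are disjoint, (15) also gives

$$\sum_{P\text{ below }A}\rho_P\le2\Lambda D\tau_A.\tag{B.2}$$

*Lemma B.2:* Until $A$ is padded, $\mathbb EG_A\le2q_A$.

*Proof.* Initially, $\mathbb EG_A\le\Pr\{H_A(r)>0\}$. Padding cannot increase $G_A$, and operations at nodes incomparable with $A$ do not affect it. For an exchange at $P$ below $A$, use the test with $\iota=0$ and the single ancestor $A$. By (13), the new expectation is at most

$$(1+2\eta\rho_P/\tau_A)\,\mathbb EG_A+2\theta.$$

There are at most $M$ exchanges. By (B.2), the expectation never exceeds $e^{4\eta\Lambda D}q_A\le2q_A$. Q.E.D.

*Lemma B.3:* When $P$ is padded, every scenario satisfies

$$\mathbf 1\{X^P_\emptyset\le0\}\ \ge\ (1-G_P)\prod_{Q\text{ child of }P}\mathbf 1\{X^Q_\emptyset\le0\},\tag{B.3}$$

where the left side is evaluated after padding and the right side before.

*Proof.* Suppose that the right side is positive. Then $H_P<L\tau_P$ before padding. After padding, (1) therefore holds for all $S\subseteq Z_P$ that meet $C_P$. Any other $S\subseteq Z_P$ is the union of its intersections with the pieces of the children. By the separation property, $h$ is additive over these parts, and each part satisfies (1). Q.E.D.

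Let $p_P$ and $p'_P$ be the values of $\Pr\{X^P_\emptyset>0\}$ just before and just after the exchange at $P$.

*Lemma B.4:* We have $\sum_Pp_P\le6Dq$.

*Proof.* Lemmas B.2 and B.3 give $p_P\le2q_P+\sum_Qp'_Q$, where $Q$ ranges over the children of $P$. The test with $\iota=1$ and no ancestors gives $p'_P\le(1+\eta)p_P+2\theta$. Since $2\theta\le q_P$, both $p_P$ and $p'_P$ are at most $(1+\eta)(3q_P+\sum_Qp'_Q)$.

Apply this bound recursively and use $(1+\eta)^D\le2$. It follows that $p_P$ is at most six times the sum of the $q_A$ over the subtree of $P$. Each node lies in at most $D$ subtrees. Q.E.D.

*Proof of Claim 4.1.1.* Call a node *maximal* if it has been padded and none of its proper ancestors has. Consider the potential

$$\Phi=\mathbb E\Big[\prod_{Q\text{ maximal}}\mathbf 1\{X^Q_\emptyset\le0\}\prod_{A\text{ not yet padded}}(1-G_A)\Big].$$

Initially $\Phi\ge1-V(r)$, and at the end $\Phi=1-V(x)$. Padding does not decrease $\Phi$, by Lemma B.3 and the monotonicity of the remaining penalties.

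Consider the exchange at $P$, with the conditioning used for (B.1). The factors of $P$ and of its proper ancestors form $F_t$ for a test with $\iota=1$. Every other factor belongs to a node incomparable with $P$. Such a factor lies in $[0,1]$, is fixed by the conditioning, and does not change in the exchange. By (13) and Lemma B.2, the exchange decreases $\Phi$ by at most

$$\eta p_P+\eta\sum_{A\text{ above }P}\frac{4\rho_P}{\tau_A}q_A+2\theta.$$

Add over $P$, and use Lemma B.4, (B.2) and Lemma B.1. The total decrease is at most

$$\eta(6D+8\Lambda D)q+2\theta M\le\frac{\gamma^2}{D}q+2\theta M\le\gamma V(r)+4\theta M^2=\gamma V(r)+\gamma\epsilon.$$

Hence $V(x)\le(1+\gamma)V(r)+\gamma\epsilon$. Q.E.D.

## Appendix C: Proofs of Claims 5.1.1 and 5.1.2

*Proof of Claim 5.1.1.* Take a labeling that satisfies all edges. In each cluster $q$, place one unit of reserve at the zone $(q,\ell)$ for which $\ell$ lists the labels of the entries of $q$. The cost is $Q$.

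Call a query *good* if the label of $v$ belongs to $y$. Exactly $\beta J$ listed queries are good. For a good query, the unit in cluster $q_j$ can be sent through relay $j$. A scenario is therefore covered if all active queries are good and no cluster occurs twice among them.

The first condition has probability $(1-\mu/J)^{(1-\beta)J}$. As $|U|$ grows, this tends to $e^{-\mu(1-\beta)}$, which exceeds $1-\epsilon$ by (18).

Since $t\ge2$, two clusters of a random query coincide with probability at most $1/|U|$. Clusters of two independent random queries coincide with probability $1/Q$. The second condition thus fails with probability at most $\mu t^2/|U|+\mu^2t^2/Q$, which tends to zero. Q.E.D.

For the second claim, fix $a'$ with $a<a'<1/\beta$. Put $\alpha=1-a/a'$ and $\xi=(1-\beta a')/2$. Let $r\ge0$ satisfy $r(Z)\le aQ$.

Call a cluster *light* if its supply zones hold total reserve at most $a'$. By Markov's inequality, at least a fraction $\alpha$ of the clusters are light. For a random query, let $A$ be the fraction of indices $j$ for which $q_j$ is light. Define vectors $p_j\in\mathbb R_+^{\Sigma'}$ by

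$$p_j(s)=\mathbf 1\{q_j\text{ is light}\}\sum_{\ell:\,\pi_j(\ell)=s}r_{(q_j,\ell)},$$

and put

$$Y=\frac1t\sum_j\big(p_j(y)-\beta p_j(\Sigma')\big).$$

*Lemma C.1:* We have $\Pr\{A<\alpha/2\}\le2/(t\alpha^2)$.

*Proof.* Each $q_j$ is uniform, so $\mathbb EA\ge\alpha$. Given $v$, the clusters are independent, so $\operatorname{Var}(A\mid v)\le1/(4t)$.

Let $\phi_i(u)$ be the probability that a uniform cluster is light, given that its $i$th entry is $u$. After centering, these functions are orthogonal projections of the indicator of lightness onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\operatorname{Var}\phi_i\le1/4$.

Now $\mathbb E[A\mid v]$ is the average of $\phi_i(u)$ over the positions $i$ and the edges $(u,v)$. By Jensen's inequality and biregularity, its variance is at most $t^{-1}\sum_i\operatorname{Var}\phi_i\le1/(4t)$. Thus $\operatorname{Var}A\le1/(2t)$, and Chebyshev's inequality applies. Q.E.D.

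*Lemma C.2:* If no labeling satisfies more than a fraction $\zeta$ of the edges, then $\mathbb EY^2\le a'^2(1/t+\zeta)$.

*Proof.* We construct a random labeling. Each $u\in U$ chooses a position $i$ and a cluster $q$ with $u$ in that position, as in a query. If $q$ is light, it selects each $\ell$ with probability $r_{(q,\ell)}/a'$ and takes the label $\ell_i$. In all remaining cases it takes an arbitrary label.

Each $v\in U'$ chooses a uniform incident edge $e'=(u',v)$. It runs an independent copy of the procedure for $u'$ and applies $\pi_{e'}$ to the result.

A uniform edge is then satisfied with probability at least $\mathbb E\langle p_1,p_2\rangle/a'^2$. Hence $\mathbb E\langle p_j,p_{j'}\rangle\le a'^2\zeta$ for $j\ne j'$. Also, $\|p_j\|_2\le a'$. Since $y$ is independent of the vectors $p_j$,

$$\mathbb EY^2=\beta(1-\beta)\,\mathbb E\Big\|\frac1t\sum_jp_j\Big\|_2^2\le a'^2(1/t+\zeta).$$

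Q.E.D.

*Proof of Claim 5.1.2.* Call a listed query *served* if $r$ covers the scenario in which only that query is active. Its *private reserve* is the total reserve on its demand and relay zones. At most a fraction $aQ/(\xi J)\le a/(\xi Q)$ of the listed queries have private reserve above $\xi$.

Consider a served query with private reserve at most $\xi$, and an index $j$ for which $q_j$ is light. Let $S$ consist of the demand zone, relay $j$, and the supply zones that feed this relay. When only this query is active, $S$ has deficit $t$ and import capacity $t-1$. Thus (1) gives $p_j(y)\ge1-\xi$, and

$$p_j(y)-\beta p_j(\Sigma')\ge1-\xi-\beta a'=\xi.$$

Such a query therefore satisfies $Y\ge\xi A$. It has either $A<\alpha/2$ or $Y\ge\alpha\xi/2$. By the two lemmas, the fraction of served queries is at most

$$\frac{a}{\xi Q}+\frac{2}{t\alpha^2}+\frac{4a'^2(1/t+\zeta)}{\alpha^2\xi^2}.\tag{C.1}$$

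By (18), there is a $\chi>0$ with $(1-\chi)\mu>b\lambda$. Choose $t$ large and $\zeta$ small, so that (C.1) is at most $\chi$ for all large $|U|$.

Activating further queries can only increase $h$. A scenario is therefore uncovered whenever an unserved query is active. Consequently,

$$1-V(r)\le(1-\mu/J)^{(1-\chi)J}\le e^{-(1-\chi)\mu}<(1-\epsilon)^b.$$

Q.E.D.
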